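# A SHORT PROOF OF WEAK CONVERGENCE FOR KERNEL DENSITY ESTIMATES OF THE MODE

Claude

*Autonomous unpublished manuscript*

Romano (1988) obtained a functional limit theorem, indexed by the bandwidth, for the kernel estimate of a mode on the real line, and deduced asymptotic normality for data-dependent bandwidths. The mode is assumed well separated and nondegenerate, with three continuous derivatives of the density nearby. The kernel is symmetric, has a continuous second derivative of bounded variation and obeys a tail condition. The bandwidth is of order $\nu_n$, where $n\nu_n^5/\log n\to\infty$ and $n\nu_n^7$ has a finite limit. A short, self-contained proof is given under the same hypotheses, with three misprints in the statement corrected. Uniformity in location and bandwidth comes from one integration by parts and a binomial tail bound. Tightness comes from one variance calculation. No covering numbers, symmetrization, chaining or strong approximation are used. Romano's local minimax lower bound, for losses that are not identically zero, is also proved directly.

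*AMS subject classifications.* Primary 62G05; secondary 62E20, 62G20.

*Key words and phrases.* Kernel density estimates, mode, random bandwidth, weak convergence, bounded variation.

## 1. Introduction

This paper concerns the limiting distribution of the point at which a kernel density estimate is largest. Let $X_1,X_2,\dots$ be i.i.d. with a density $f$ on $\mathbf R$, and let $K$ be a continuous probability density of bounded variation. For $h>0$, put

$$\hat f_{n,h}(t)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{t-X_i}{h}\Big).\tag{1.1}$$

This function is continuous and vanishes at infinity, so it has a smallest maximizer $\hat\theta_{n,h}$. The inequality $\hat\theta_{n,h}\le a$ says that $\sup_{t\le a}\hat f_{n,h}(t)=\sup_t\hat f_{n,h}(t)$. Both suprema may be taken over the rationals, so $\hat\theta_{n,h}$ is jointly measurable in $h$ and the data. The target is a mode $\theta$ that is well separated:

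$$\sup_{|t-\theta|>\delta}f(t)<f(\theta)\qquad\text{for every }\delta>0.\tag{1.2}$$

Parzen [13] and Eddy [7] established asymptotic normality for nonrandom bandwidths and globally smooth densities. Romano [16, Theorem 2.1] required smoothness only near $\theta$ and allowed the bandwidth to depend on the data. For later work on data-dependent bandwidths see Grund and Hall [9] and, in regression, Müller [12]. Chacón [5] surveys the subject.

The main difficulty in Romano's theorem is to control $\hat f''_{n,h}(t)$ almost surely and uniformly in $t$ and $h$. One knows only that $nh^5/\log n\to\infty$, and $K''$ need be neither Lipschitz nor compactly supported. Romano uses a uniform law for classes of functions from Pollard [14], together with a covering number bound from his dissertation [15]. The calculation needed for tightness is also left to [15].

The other familiar ways of controlling $\hat f''_{n,h}$ either need more machinery or lose part of the theorem. Silverman [18] uses strong approximation. Einmahl and Mason [8] obtain sharper and more general bounds than are needed here, by combining entropy estimates with Talagrand's inequality. Integration by parts against the Kolmogorov distance, as in Schuster [17], is elementary but requires $nh^6\to\infty$. The usual discretization of $(t,h)$ calls for a quantitative modulus of continuity of $K''$.

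The proof below rests on a deterministic inequality. If $\mu$ is a finite signed measure, $\nu>0$, and $\varphi$ is continuous and integrable with finite total variation $\mathrm{TV}(\varphi)$, then

$$\Big|\int\varphi\,d\mu\Big|\le\Big(\frac{\|\varphi\|_1}{\nu}+\mathrm{TV}(\varphi)\Big)\sup_{0<y-x\le\nu}|\mu(x,y]|.\tag{1.3}$$

For $\varphi(x)=K''((t-x)/h)$, the first factor does not depend on $t$ and stays bounded when $h$ is of order $\nu$. The second factor involves neither $t$, $h$ nor $K$. Thus all that remains is to count observations in short intervals.

Inequality (1.3) is a localized form of Koksma's inequality (see [11]). The closest earlier argument is that of Stute [19, 20], who derived uniform rates for estimates with compactly supported kernels from the oscillations of the empirical process. That idea is used here, with (1.3) removing the restriction on the support. The counting argument is of the type introduced by Bahadur [3]. The linearization is Parzen's, and the use of a process indexed by the bandwidth goes back to Krieger and Pickands [10] and Abramson [1]. What is offered as new is the resulting short proof of the full theorem.

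Section 2 states the weak convergence theorem and Section 3 the minimax bound. Section 4 contains the proofs, and Section 5 is an appendix proving (1.3) and the counting bound. Apart from elementary analysis and probability, only Lindeberg's theorem and the basic facts on weak convergence in [4] are used. We end this section with the consistency statement that will be needed.

**THEOREM 1.1.** *Let $K$ be a continuous probability density of bounded variation. Let $f$ satisfy (1.2) and be continuous at $\theta$. Suppose $\nu_n\to0$, $n\nu_n/\log n\to\infty$ and $0<u_1<u_2<\infty$. Then almost surely, uniformly in $b\in[u_1,u_2]$,*

$$\hat\theta_{n,b\nu_n}\to\theta\qquad\text{and}\qquad\hat f_{n,b\nu_n}(\hat\theta_{n,b\nu_n})\to f(\theta).$$

**REMARK.** By uniformity, $b$ may be replaced by any statistic that almost surely lies in $[u_1,u_2]$ for all large $n$. This gives Theorem 1.1 of [16].

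## 2. Weak convergence results

Fix positive numbers $\nu_n$ with

$$n\nu_n^5/\log n\to\infty,\qquad(n\nu_n^7)^{1/2}\to d<\infty.\tag{2.1}$$

The conditions on the density and the kernel are as follows.

**(A)** The density $f$ satisfies (1.2), is three times continuously differentiable near $\theta$, and has $f''(\theta)<0$.

**(B)** The kernel $K$ is a symmetric probability density, and $K''$ is continuous and of bounded variation. The functions $z^2K(z)$ and $z^2K''(z)^2$ are integrable, and

$$\int_{|z|>\delta/\nu_n}|K^{(j)}(z)|\,dz=o(\nu_n^3)\qquad\text{for every }\delta>0\text{ and }j=0,1,2.\tag{2.2}$$

Under (B), each of $K,K',K''$ is integrable and of bounded variation, hence bounded and square integrable. Write

$$H(K)=\int z^2K(z)\,dz,\qquad I(K)=\int K'(z)^2\,dz,\qquad c=\frac d2\,\frac{f'''(\theta)}{f''(\theta)}\,H(K).$$

For $b>0$ and $h=b\nu_n$, define

$$T_n(b)=(nh^3)^{1/2}(\hat\theta_{n,h}-\theta),\qquad V_n(b)=-(nh^3)^{1/2}\hat f'_{n,h}(\theta),$$

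$$D_n(b)=\int_0^1\hat f''_{n,h}\big(\theta+v(\hat\theta_{n,h}-\theta)\big)\,dv.$$

**THEOREM 2.1.** *Assume (2.1), (A) and (B), and let $0<u_1<u_2<\infty$.*

(i) *We have $D_nT_n=V_n$ and*

$$\sup_{u_1\le b\le u_2}|D_n(b)-f''(\theta)|\to0\quad\text{a.s.}\tag{2.3}$$

*In particular, almost surely $T_n=V_n/D_n$ on $[u_1,u_2]$ for all large $n$. The processes $V_n$ converge weakly in $\mathbf C[u_1,u_2]$ to a Gaussian process $V$ with*

$$\mathbf EV(b)=-b^{7/2}c\,f''(\theta),\tag{2.4}$$

$$\operatorname{Cov}(V(b_1),V(b_2))=f(\theta)\int K'(ry)K'(y/r)\,dy,\qquad r=(b_1/b_2)^{1/2}.\tag{2.5}$$

(ii) *Let $h_n=\nu_nS_n$, where the statistics $S_n$ converge in probability to a constant $s\in(0,\infty)$. Then $(nh_n^3)^{1/2}(\hat\theta_{n,h_n}-\theta)$ converges in distribution to the normal law with mean $-cs^{7/2}$ and variance $f(\theta)I(K)/f''(\theta)^2$.*

**REMARK 2.1.** This is Theorem 2.1 of [16], with three misprints corrected.

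1. Assumption (A) there has $f'''(\theta)<0$ in place of $f''(\theta)<0$. At a maximum the former implies the latter, so both readings are covered.
2. The covariance there has $K'(r/y)$ in place of $K'(y/r)$.
3. The mean of $V$ there lacks the minus sign.

The last two corrections are needed for part (i) to agree with part (ii), which is unchanged. The ratio $V_n/D_n$ is formed where $D_n\ne0$, as in (4.7) of [16].

### Discussion

2.1. *Assumptions on the kernel.* Romano also lists integrability of $K^{2+p}$, $|K'|^{2+p}$ and $K^3$, which follows from boundedness. Finiteness of $H(K)$ is implicit in his statement and is no added restriction. Indeed, (2.1) gives $1/\nu_n\le n^{1/5}$ eventually and $\nu_n^3=O(n^{-3/7})$. Hence (2.2) yields $\int_{|z|>R}K=O(R^{-15/7})$, and $15/7>2$.

2.2. *The bias.* In [16] the limiting mean is found by applying dominated convergence to an integral weighted by $z^3K'(z)$. This weight need not be integrable under (B). An example is the kernel proportional to $(2+\cos z)/[(1+z^4)\log(2+z^2)]$. Below, a smooth cutoff moves the derivatives from $K$ to $f$. This avoids the difficulty and treats the numerator and the denominator with a single formula.

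## 3. Minimax rates for estimating the mode

The lower bound that accompanies Theorem 2.1 in [16] also has a short proof, independent of the rest of this paper.

Fix an integer $p\ge2$. Let $\mathbf D_p$ consist of the densities $f$ that satisfy (1.2) at some point $\theta=M(f)$, have a bounded $p$th derivative near $\theta$, and have $f''(\theta)<0$. Put

$$\beta_n=n^{-1/(2p+1)},\qquad\delta_n=\beta_n^{1-p}=n^{(p-1)/(2p+1)}.$$

Given $f_0\in\mathbf D_p$ and $\varepsilon>0$, let $A_\varepsilon=\{x:|x-M(f_0)|<\varepsilon\}$. Romano's neighborhood $N_n(\varepsilon,p,f_0)$ is the set of $f\in\mathbf D_p$ for which

$$|M(f)-M(f_0)|<\beta_n/\varepsilon,\qquad\sup_{A_\varepsilon}|f^{(p)}|<1/\varepsilon,$$

$$\sup_{A_\varepsilon}\sum_{j=0}^{p-1}|f^{(j)}-f_0^{(j)}|<\beta_n/\varepsilon,\qquad\sup_{A_\varepsilon^c}f\le\sup_{A_\varepsilon^c}f_0.$$

**THEOREM 3.1.** *Let $f_0\in\mathbf D_p$. Let $l\ge0$ be symmetric, nondecreasing on $[0,\infty)$ and not identically zero. Then, for all sufficiently small $\varepsilon>0$,*

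$$\liminf_{n\to\infty}\ \inf_{\hat t_n}\ \sup_{f\in N_n(\varepsilon,p,f_0)}\mathbf E_f\,l\big(\delta_n(\hat t_n-M(f))\big)>0,$$

*where $\hat t_n$ ranges over all estimators based on $n$ observations.*

**REMARK 3.1.** Every nonzero subconvex loss is covered, including $\mathbf 1\{|x|>\lambda\}$ for each $\lambda>0$. The zero loss must of course be excluded in [16] as well. The proof there uses convergence of experiments and the Hájek–Le Cam theorem. The proof here uses Le Cam's two-point method, whose application to the mode is known; see Donoho and Liu [6] and Arias-Castro, Qiao and Zheng [2]. One only has to choose an alternative that lies in Romano's neighborhood.

## 4. Proofs

In the first two proofs we translate so that $\theta=0$, and write $m=f(0)=\sup f$, $\nu=\nu_n$ and $h=b\nu$. Suprema over $b$ refer to $[u_1,u_2]$. Let

$$f_h(t)=\mathbf E\hat f_{n,h}(t)=\int K(z)f(t-hz)\,dz.$$

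Take $j=0$ under the hypotheses of Theorem 1.1, or $j=2$ under those of Theorem 2.1. In the latter case $K'$ and $K''$ are bounded, so $f_h$ may be differentiated twice under the expectation. The function $\varphi(x)=K^{(j)}((t-x)/h)$ satisfies

$$\|\varphi\|_1/\nu+\mathrm{TV}(\varphi)\le u_2\|K^{(j)}\|_1+\mathrm{TV}(K^{(j)}).$$

Applying Proposition 5.1 and dividing by $h^{j+1}$ gives

$$\sup_{t,b}\big|\hat f^{(j)}_{n,h}(t)-f_h^{(j)}(t)\big|=O\bigg(\Big(\frac{\log n}{n\nu^{2j+1}}\Big)^{1/2}\bigg)=o(1)\quad\text{a.s.}\tag{4.1}$$

**PROOF OF THEOREM 1.1.** We have $f_h\le m$, and $f_h(0)\to m$ as $h\to0$ by dominated convergence. Together with (4.1), this proves the second assertion. For $\delta>0$,

$$\sup_{|t|>2\delta}f_h(t)\le\sup_{|x|>\delta}f(x)+m\int_{|z|>\delta/h}K(z)\,dz.$$

By (1.2), the right side has a limit smaller than $m$ as $h\to0$. So by (4.1), almost surely for all large $n$ and all $b$, we have $\sup_{|t|>2\delta}\hat f_{n,h}(t)<\hat f_{n,h}(0)$, and hence $|\hat\theta_{n,h}|\le2\delta$. □

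**PROOF OF THEOREM 2.1.** Since $\hat f'_{n,h}(\hat\theta_{n,h})=0$, the identity $D_nT_n=V_n$ is the fundamental theorem of calculus.

Multiply $f$ by a smooth cutoff to obtain a compactly supported $C^3$ function $g$, with $0\le g\le f$ everywhere and $g=f$ on some interval $[-2\delta,2\delta]$. For $j=1,2$,

$$f_h^{(j)}(t)=\int K(z)g^{(j)}(t-hz)\,dz+h^{-j}\int K^{(j)}(z)\,(f-g)(t-hz)\,dz.$$

If $|t|\le\delta$, the last integrand vanishes for $|z|\le\delta/(u_2\nu)$ and is bounded by $m|K^{(j)}(z)|$ elsewhere. Thus (2.2) gives, uniformly in $|t|\le\delta$ and in $b$,

$$f_h^{(j)}(t)=\int K(z)g^{(j)}(t-hz)\,dz+o(h^{3-j}).\tag{4.2}$$

*Step 1. The denominator.* For $j=2$, the integral in (4.2) tends to $f''(0)$ as $(t,h)\to(0,0)$, because $g''$ is bounded and continuous. Theorem 1.1 gives $\sup_b|\hat\theta_{n,h}|\to0$ a.s. These facts and (4.1) with $j=2$ prove (2.3).

*Step 2. The mean of the numerator.* Since $g'(0)=0$, Taylor's theorem gives $g'(x)=f''(0)x+x^2q(x)$, where $q$ is bounded and $q(x)\to f'''(0)/2$ as $x\to0$. Insert this in (4.2) with $j=1$ and $t=0$. The linear term integrates to zero by the symmetry of $K$. By dominated convergence,

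$$h^{-2}f_h'(0)=\int z^2K(z)q(-hz)\,dz+o(1)\to\tfrac12f'''(0)H(K)$$

uniformly in $b$. Hence $\mathbf EV_n(b)=-b^{7/2}(n\nu^7)^{1/2}h^{-2}f_h'(0)$ converges uniformly to the right side of (2.4).

*Step 3. The centered numerator.* For square integrable $\psi$, put

$$G_n(\psi)=(n\nu)^{-1/2}\sum_{i=1}^n\big[\psi(X_i/\nu)-\mathbf E\psi(X_i/\nu)\big].$$

By independence,

$$\mathbf EG_n(\psi)^2\le\int\psi(z)^2f(\nu z)\,dz\le m\|\psi\|_2^2.\tag{4.3}$$

As $K'$ is odd, $W_n(b):=V_n(b)-\mathbf EV_n(b)$ equals $G_n(\psi_b)$, where $\psi_b(z)=b^{-1/2}K'(z/b)$. By dominated convergence,

$$\operatorname{Cov}(W_n(b_1),W_n(b_2))=\int\psi_{b_1}(z)\psi_{b_2}(z)f(\nu z)\,dz+O(\nu)\to m\int\psi_{b_1}\psi_{b_2}.$$

Here the $O(\nu)$ term comes from the product of the means and is at most $\nu m^2\|\psi_{b_1}\|_1\|\psi_{b_2}\|_1$ in absolute value. The substitution $z=(b_1b_2)^{1/2}y$ identifies the limit with (2.5).

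Any fixed linear combination of values of $W_n$ is a sum of independent centered terms, uniformly bounded by $O((n\nu)^{-1/2})=o(1)$. Lindeberg's theorem and the Cramér–Wold device therefore give the required Gaussian finite-dimensional limits.

For tightness, differentiate in $b$:

$$\partial_b\psi_b(z)=-b^{-3/2}L(z/b),\qquad L(z)=\tfrac12K'(z)+zK''(z).$$

By (B), $L$ is square integrable, and $\|\partial_b\psi_b\|_2=\|L\|_2/b$. So by (4.3) the variables

$$R_n^2=W_n(u_1)^2+\int_{u_1}^{u_2}G_n(\partial_b\psi_b)^2\,db$$

have bounded expectations. By Fubini's theorem and the Cauchy–Schwarz inequality,

$$|W_n(b_2)-W_n(b_1)|=\Big|\int_{b_1}^{b_2}G_n(\partial_b\psi_b)\,db\Big|\le R_n|b_2-b_1|^{1/2}.$$

Also $|W_n(u_1)|\le R_n$. By the Arzelà–Ascoli theorem, on the event $\{R_n\le R\}$ the path $W_n$ lies in a compact set depending only on $R$. Markov's inequality now gives tightness.

Tightness and finite-dimensional convergence imply weak convergence in $\mathbf C[u_1,u_2]$. Together with Step 2, this proves (i).

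*Step 4. Random bandwidths.* Take $[u_1,u_2]=[s/2,2s]$, and let $B_n$ be the point of this interval nearest to $S_n$. By (i), the triple $(V_n,B_n,D_n(B_n))$ converges weakly to $(V,s,f''(0))$, since its last two coordinates converge in probability to constants. The map $(v,b,y)\mapsto v(b)/y$ is continuous wherever $y\ne0$. With probability tending to 1, $B_n=S_n$ and $D_n(B_n)\ne0$. Therefore $T_n(S_n)$ converges in distribution to $V(s)/f''(0)$, which has the stated normal law. □

**PROOF OF THEOREM 3.1.** Assume $M(f_0)=0$ and write $\beta=\beta_n$. Choose $\lambda>0$ with $l(\lambda)>0$, put $R=6\lambda$, and let $B$ bound $|f_0''|$ near $0$. Let

$$w(z)=Bz(R-z)\chi(z),$$

where $\chi\ge0$ is smooth, compactly supported and equal to 1 on $[0,R]$. Since $z(R-z)<0$ outside $[0,R]$, we can choose $\chi$ so that $\int w=0$. For large $n$,

$$f_n(x)=f_0(x)+\beta^pw(x/\beta)$$

is then a density, because $f_0\ge f_0(0)/2$ near $0$.

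Outside $J=[0,R\beta]$ we have $f_n\le f_0\le f_n(0)$. On $J$, for large $n$,

$$-3B\le f_n''=f_0''-2B\beta^{p-2}<0.$$

The last inequality follows from the choice of $B$ if $p=2$, and from the continuity of $f_0''$ if $p\ge3$. Moreover, $f_n'(0)=BR\beta^{p-1}>0$ and $f_n(R\beta)<f_n(0)$. Thus $f_n$ has a well separated mode $\theta_n$ in the interior of $J$, and $f_n\in\mathbf D_p$. The mean value theorem gives $f_n'(0)\le3B\theta_n$, that is,

$$\delta_n\theta_n\ge2\lambda.\tag{4.4}$$

We have $\theta_n<R\beta$ and $\|(f_n-f_0)^{(j)}\|_\infty=\beta^{p-j}\|w^{(j)}\|_\infty$, and the support of $f_n-f_0$ shrinks to $0$. So for each sufficiently small $\varepsilon$, both $f_0$ and $f_n$ lie in $N_n(\varepsilon,p,f_0)$ for large $n$.

Let $P$ and $Q$ be the laws of the sample under $f_0$ and $f_n$. With $C=2\|w\|_2^2/f_0(0)$,

$$\int\Big(\frac{dQ}{dP}\Big)^2dP=\Big(1+\int\frac{(f_n-f_0)^2}{f_0}\Big)^n\le(1+C\beta^{2p+1})^n\le e^C.$$

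By the Cauchy–Schwarz inequality, $Q(E)^2\le e^CP(E)$ for every event $E$. Take $E=\{\hat t_n\ge\theta_n/2\}$. Either $Q(E^c)\ge1/2$ or $P(E)\ge e^{-C}/4$. By (4.4), the risk at $f_n$ or at $f_0$ is at least $l(\lambda)e^{-C}/4$. □

## 5. Appendix

Let $P$ be the law of $X_1$, let $\hat P_n$ be the empirical measure of $X_1,\dots,X_n$, and put $\mu_n=\hat P_n-P$.

**PROPOSITION 5.1.** *Suppose $P$ has a density bounded by $m$, and $n\nu_n/\log n\to\infty$. There is a constant $C$ such that, almost surely for all large $n$,*

$$\Big|\int\varphi\,d\mu_n\Big|\le C\Big(\frac{\nu_n\log n}{n}\Big)^{1/2}\Big(\frac{\|\varphi\|_1}{\nu_n}+\mathrm{TV}(\varphi)\Big)$$

*simultaneously for all continuous integrable functions $\varphi$ of bounded variation.*

**PROOF.** We first prove (1.3). Let $\omega$ denote the supremum appearing there. Integration by parts gives

$$\int_{(a,a+\nu]}\varphi\,d\mu=\varphi(a+\nu)\,\mu(a,a+\nu]-\int_a^{a+\nu}\mu(a,x]\,d\varphi(x).$$

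Summing over the translates of this interval by multiples of $\nu$, we get

$$\Big|\int\varphi\,d\mu\Big|\le\omega\Big(\sum_{k\in\mathbf Z}|\varphi(a+k\nu)|+\mathrm{TV}(\varphi)\Big).$$

Averaging over $a\in[0,\nu]$ yields (1.3).

It remains to bound $\omega$ when $\mu=\mu_n$ and $\nu=\nu_n$. Put $\rho=m\nu_n+2/n$ and $\lambda=(\log n/(n\rho))^{1/2}$, so that $\lambda\le1$ for large $n$. Let $J$ be a fixed interval with $P(J)\le\rho$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbf E\exp\{\pm\lambda(\mathbf 1_J(X_1)-P(J))\}\le e^{\lambda^2\rho}.$$

By independence and Markov's inequality,

$$\mathbf P\{|\mu_n(J)|>5\lambda\rho\}\le2e^{n\lambda^2\rho-5n\lambda^2\rho}=2n^{-4}.$$

Cut the line into $n$ consecutive cells, each of probability $1/n$, and call a union of consecutive cells a *block*. There are at most $n^2$ nonempty blocks. By the Borel–Cantelli lemma, almost surely for all large $n$, every block $J$ with $P(J)\le\rho$ satisfies $|\mu_n(J)|\le5\lambda\rho$.

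Any interval $I$ of length at most $\nu_n$ lies between blocks $J^-\subset I\subset J^+$ with $P(J^+\setminus J^-)\le2/n$, where $J^-$ may be empty. Both blocks have probability at most $\rho$, and

$$\mu_n(J^-)-2/n\le\mu_n(I)\le\mu_n(J^+)+2/n.$$

Consequently, almost surely for all large $n$,

$$\omega\le5\lambda\rho+2/n\le C(\nu_n\log n/n)^{1/2}.\qquad\square$$
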